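\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\X}{\bm X}
\newcommand{\om}{\bm\omega}
\newcommand{\D}{\mathsf D}
\newcommand{\J}{\mathsf J}
\newcommand{\LL}{\mathsf L}
\newcommand{\rf}{\rho_{\rm flip}}
\newcommand{\ra}{\rho_{\rm AT}}

\begin{document}
\title{A Flip Instability of Approximate Message Passing\\
and the Number of Classes in Softmax Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\c{C}akmak, Lu and Opper (2024) showed that approximate message passing (AMP) for ridge-regularized softmax regression always satisfies the de Almeida--Thouless condition. It therefore approaches the minimizer if the dimension tends to infinity before the number of iterations. We ask whether it stays there, and find that the answer depends on the number of classes. We identify a second stability parameter. When it exceeds one, AMP on a large Gaussian instance fails to converge from almost every initialization. We compute this parameter in closed form in the limit of many classes, and we show that five classes suffice for failure.
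\end{abstract}

\section{Introduction}
Approximate message passing (AMP) serves both as an algorithm for high-dimensional convex problems and as a tool for characterizing their solutions \cite{BM,DM,SC,Lou}. In the second role it is often started at a fixed point of its state evolution. The distance between successive iterates is then controlled by a de Almeida--Thouless (AT) condition \cite{Bolt}. \c{C}akmak, Lu and Opper \cite{CLO} found the matrix form $\ra<1$ of this condition. They proved that it holds for smooth convex losses with a ridge penalty, including softmax regression with any number $K$ of classes.

These results send the dimension $d$ to infinity before the time $t$. Someone running the algorithm takes the limits in the other order. \emph{Does the AMP of \cite{CLO}, run indefinitely on one large instance, compute the softmax estimator, and does the number of classes matter?}

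Earlier work suggests a positive answer. The instabilities studied in \cite{CKZ,RSFS} come from designs with a nonzero mean or with widely spread singular values. For quadratic losses, large i.i.d.\ centered designs with $n/d\neq1$ need no damping \cite{RSFS}. In $\mathbb Z_2$-synchronization the AMP fixed point is locally attracting at every signal strength above the spectral threshold \cite{CFM}. For non-quadratic convex losses, \cite{RSFS} gives a sufficient condition for local stability. Recent work on multi-index models describes the Hessian spectrum at the minimizer \cite{AMS}, the edges of block Wishart matrices \cite{MS}, and Hessian outliers \cite{BGHJ}, but does not decide the stability of AMP. We know of no earlier proof that AMP can fail on a strongly convex problem with a centered i.i.d.\ Gaussian design.

We show that softmax regression is such a problem. Convergence at fixed $d$ is decided by a second parameter $\rf$, which locates a negative eigenvalue of the Jacobian of the iteration (Theorem~\ref{main}). For an isotropic teacher of strength $s$, ridge parameter $\lambda_0$ and $n=aKd$ samples, we prove (Theorem~\ref{many}) that
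\begin{equation}\label{headline}
\ra\to0\qquad\text{while}\qquad \rf\to\frac{a^2(1+as^2)}{(a+\lambda_0)^3}\qquad\text{as }K\to\infty .
\end{equation}
AMP fails for large $K$ when the last expression exceeds one. For fixed $K$ and large $n/d$ it converges for every teacher if $K\le3$, and it fails for some teacher if $K\ge5$. For strong signals the threshold is exactly five classes (Theorem~\ref{few}).

The mechanism is an overshoot. AMP calibrates its step to the average curvature of the loss. The curvature belonging to one class is carried by the samples on which that class is likely. With many classes these samples are far from centered, and the curvature along their mean can exceed twice the average. The stationary state evolution does not excite this direction. A similarly hidden instability was described for non-centered designs, by physics methods, in \cite{CKZ}.

\subsubsection*{Organization}
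Section~\ref{sec2} gives the stability criterion for general convex losses. Section~\ref{sec3} evaluates it for softmax regression, and Section~\ref{sec4} concludes. The random matrix estimates are proved in the appendices.

\subsection{Notations}
We follow \cite{CLO}. Vectors of fixed length are rows, and $\alpha=n/d$ and $K$ are fixed as $d\to\infty$. Limits in $K$ or $\alpha$ concern only the deterministic constants obtained afterwards. ``Whp'' means with probability tending to one as $d\to\infty$. A random operator is $o(1)$ if its norm tends to zero in probability. Constants $c,C>0$ do not depend on $d$ or $t$.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm and $\rho(\cdot)$ for the spectral radius. For a row $\xi$ and a matrix $D\ge0$ we put $|\xi|_D^2=\xi D\xi^\top$. For $I\subseteq[n]$, the operator $P_I$ sets the rows outside $I$ to zero. For a matrix $\bm U$, $P_{\bm U}$ is the orthogonal projection on its column space and $P^\perp_{\bm U}=1-P_{\bm U}$.

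\section{Analysis of the Fixed Point}\label{sec2}
Let $\X\in\RR^{n\times d}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries and rows $\bm x_i^\top$. The teacher is $\om_0=\bm r_0\mathcal W$, where $\bm r_0\in\RR^{d\times K}$ is deterministic, $\bm r_0^\top\bm r_0=d\,\mathcal I$, and $\mathcal W$ is a fixed $K\times K$ matrix. Given $\X$, the labels $y^{[i]}\sim p_0(\cdot\,|\,\bm x_i^\top\om_0)$ are independent. For $\lambda_0>0$ let
\begin{equation}\label{opt}
\om^\star=\arg\min_{\om}\ \sum_{i\le n}l(\bm x_i^\top\om;y^{[i]})+\frac{\lambda_0}2\|\om\|^2 .
\end{equation}
Given $\mathcal V^\star>0$, put
\[
m(\gamma;y)=\arg\min_\theta\Big\{l(\theta;y)+\tfrac12|\theta-\gamma|^2_{\mathcal V^\star}\Big\},\qquad f(\gamma;y)=m(\gamma;y)-\gamma .
\]
Let $G_0$ be standard Gaussian, let $Y\sim p_0(\cdot\,|\,G_0\mathcal W)$, and let $G$ be standard Gaussian and independent of $(G_0,Y)$. With $\Gamma^\star=G_0\mathcal B^\star+G\sqrt{\mathcal C^\star}$ and $\mathcal Q^\star=\EE f'(\Gamma^\star;Y)$, the fixed-point equations of \cite{CLO} are
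\begin{equation}\label{fp}
\mathcal V^\star=\lambda_0\mathcal I-\alpha\mathcal Q^\star\mathcal V^\star,\qquad
\lambda_0\mathcal B^\star=\alpha\EE[G_0^\top f(\Gamma^\star;Y)]\mathcal V^\star,\qquad
\mathcal C^\star=\alpha\EE[f(\Gamma^\star;Y)^\top f(\Gamma^\star;Y)].
\end{equation}
The algorithm analyzed in \cite[Section~III]{CLO} is
\begin{equation}\label{amp}
\bm\gamma^{(t)}=\X\om^{(t)}-\bm f^{(t-1)},\qquad
\bm f^{(t)}=f(\bm\gamma^{(t)};\bm y),\qquad
\om^{(t+1)}=\X^\top\bm f^{(t)}-\alpha\om^{(t)}\mathcal Q^\star .
\end{equation}
Its \emph{stationary initialization} is $\bm f^{(0)}=0$ and $\om^{(1)}=\bm r_0\mathcal B^\star+\bm u^{(0)}\sqrt{\mathcal C^\star}$, where $\bm u^{(0)}$ is an independent standard Gaussian matrix.

\begin{assumption}\label{ass}
(i) There is a $k$-dimensional subspace $E\subseteq\RR^K$ such that $l(\theta;y)$ depends only on the orthogonal projection of $\theta$ on $E$, and $l''>0$ on $E$. The loss is $C^3$ in $\theta$, the derivatives $l''$ and $l'''$ are uniformly bounded, and $l'(0;Y)$ has all moments.
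(ii) The matrices $\mathcal V^\star,\mathcal B^\star,\mathcal C^\star$ solve \eqref{fp}, and $\mathcal C^\star>0$ on $E$.
\end{assumption}
The subspace accommodates the shift invariance of the cross-entropy. The rows of $\om^\star$, $\bm f^{(t)}$ and $\om^{(t+1)}$ lie in $E$ for $t\geq1$, so we identify $E$ with $\RR^k$. The vector $G_0$ keeps its $K$ components. We use the following facts.

\begin{proposition}[{\cite[Propositions~1 and~2, Theorem~2 and its proof]{CLO}}]\label{known}
Under Assumption~\ref{ass}, $\ra:=\rho(\alpha\EE[f'(\Gamma^\star;Y)\otimes f'(\Gamma^\star;Y)])<1$. Use the stationary initialization and put $\bm g_0=\X\bm r_0$. For fixed $t$, up to errors of norm $o(\sqrt d)$,
\[
\om^{(t)}=\bm r_0\mathcal B^\star+\bm u\sqrt{\mathcal C^\star},\qquad \bm\gamma^{(t)}=\bm g_0\mathcal B^\star+\bm g\sqrt{\mathcal C^\star},
\]
where $\bm u,\bm g$ are standard Gaussian and $\bm g$ is independent of $(\bm g_0,\bm y)$. For every $\eta>0$ and every sufficiently large fixed $t$, whp $\|\om^{(t)}-\om^\star\|\le\eta\sqrt d$.
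\end{proposition}

Let $\Phi:(\om^{(t)},\bm f^{(t-1)})\mapsto(\om^{(t+1)},\bm f^{(t)})$ be one step of \eqref{amp}. By \eqref{fp} and the identity $f=-l'(m;y)(\mathcal V^\star)^{-1}$, its only fixed point is $x^\star=(\om^\star,\bm f^\star)$, where $\bm f^\star=-l'(\X\om^\star;\bm y)(\mathcal V^\star)^{-1}$. Let $\J$ be the Jacobian of $\Phi$ at $x^\star$, and put $\bm\gamma^\star=\X\om^\star-\bm f^\star$. Define the symmetric matrices
\[
D(\gamma;y)=\mathcal I-\sqrt{\mathcal V^\star}\,\big(\mathcal V^\star+l''(m(\gamma;y);y)\big)^{-1}\sqrt{\mathcal V^\star},\qquad D^\star=D(\Gamma^\star;Y),\qquad \mathcal S=\alpha\EE D^\star .
\]
The first equation in \eqref{fp} says that $\mathcal S=\mathcal I-\lambda_0(\mathcal V^\star)^{-1}$. Both $D$ and $\mathcal S$ are positive definite, and we can fix $\beta$ with
\[
\max\Big\{\|\mathcal S\|_2,\ \sup_{\gamma,y}\|D(\gamma;y)\|_2\Big\}<\beta<1 .
\]

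\begin{definition}[Flip parameter]\label{def}
Let $F=f(\Gamma^\star;Y)(\mathcal C^\star)^{-1/2}$ and $\Theta=(G_0,\,G+F)$. For $\zeta>0$ and $A\in\RR^{(K+k)\times k}$ define the quadratic form
\begin{equation}\label{form}
\mathcal E_\zeta(A)=\|A\|^2+\frac1\zeta\tr(A\mathcal SA^\top)-\min_{B\in\RR^{k\times k}}\Big\{\|B\|^2+\frac\alpha\zeta\,\EE|\Theta A-FB|^2_{D^\star}\Big\}.
\end{equation}
We set $\rf=\sup\{\zeta>0:\mathcal E_\zeta\text{ is not positive definite}\}$, with $\sup\emptyset=0$.
\end{definition}
The coefficients of $\mathcal E_\zeta$ are rational in $\zeta$, and $\mathcal E_\zeta(A)\to\|A\|^2$ as $\zeta\to\infty$. Hence $\rf$ is finite, and $\mathcal E_\zeta$ is degenerate for only finitely many $\zeta$.

\begin{theorem}\label{main}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] Every eigenvalue of $\J$ of modulus larger than $\beta$ is real and negative. Moreover, $\max\{\rho(\J),\beta\}\to\max\{\rf,\beta\}$ in probability.
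\item[(b)] If $\rf>1$, there is $c>0$ such that whp, for Lebesgue-almost every $(\om^{(1)},\bm f^{(0)})$,
\[
\limsup_{t\to\infty}\frac{\|\om^{(t)}-\om^\star\|}{\sqrt d}\ge c .
\]
\item[(c)] If $\rf<1$, there are $C$ and $\zeta<1$ such that whp, from the stationary initialization, $\|\om^{(t)}-\om^\star\|\le C\zeta^t\sqrt d$ for all $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Add independent $\mathcal N(0,d^{-2})$ entries to $\bm f^{(0)}$ in the stationary initialization. Proposition~\ref{known} is unaffected, and the initial pair now has a density. If $\rf>1$, this run comes within any prescribed normalized distance of $\om^\star$ in a bounded number of steps. It then moves to a macroscopic distance infinitely often. Thus the limits in $d$ and $t$ do not commute. This is consistent with the theorems of \cite{CLO}, which concern fixed $t$.
\end{remark}

\begin{corollary}[Critical damping]\label{damp}
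Let $0<\eta\le1$. The fixed point of $x\mapsto(1-\eta)x+\eta\Phi(x)$ is whp linearly stable if $\eta<2/(1+\rf)$, and whp linearly unstable if $\eta>2/(1+\rf)$.
\end{corollary}
\begin{proof}
An eigenvalue $z$ of $\J$ becomes $1-\eta+\eta z$. Apply Theorem~\ref{main}(a).
\end{proof}

\subsection{The Proof of Theorem~\ref{main}}
Multiply all iterates on the right by $\sqrt{\mathcal V^\star}$. This changes norms by bounded factors, and it turns $f'$ into $-D$ and $-\alpha\mathcal Q^\star$ into $\mathcal S$. We work on the event $\|\X\|_2\le C$, which holds whp. Since $f$ is now $\beta$-Lipschitz,
\begin{equation}\label{contr}
\|\bm f^{(t)}-\bm f^\star\|\le\beta\big(C\|\om^{(t)}-\om^\star\|+\|\bm f^{(t-1)}-\bm f^\star\|\big).
\end{equation}
So the last assertion of Proposition~\ref{known} also holds for $\bm f^{(t)}-\bm f^\star$ and $\bm\gamma^{(t)}-\bm\gamma^\star$.

We use operators on $\RR^{d\times k}\oplus\RR^{n\times k}$. The matrix $\X$ acts from the left and $\mathcal S$ from the right. The operator $\D$ multiplies row $i$ by $D_i=D(\gamma^{\star[i]};y^{[i]})$. With $\mathsf Ne=(\X^\top e,e)$ and $\mathsf O(u,h)=\X u-h$ we have
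\[
\Phi(\om,\bm f)=(\om\mathcal S,0)+\mathsf Nf(\mathsf O(\om,\bm f);\bm y),\qquad \J=\diag(\mathcal S,0)-\mathsf N\D\mathsf O .
\]
We pass from $\J$ to a symmetric pencil, as in the Ihara--Bass relation between non-backtracking operators and Bethe Hessians \cite{SKZ}. This idea was applied to AMP in \cite{CFM}. Put
\[
\LL_w=1+w\mathsf X+w^2\mathsf S,\qquad
\mathsf X=\begin{pmatrix}0&\X^\top\D^{1/2}\\ \D^{1/2}\X&0\end{pmatrix},\qquad \mathsf S=\diag(\mathcal S,\D).
\]

\begin{lemma}\label{pencil}
Let $z=-w^{-2}$ with $|z|>\beta$. Then $z-\J$ is invertible if and only if $\LL_w$ is. In that case $\|(z-\J)^{-1}\|_2\le C(1+\|\LL_w^{-1}\|_2)$ and
\begin{equation}\label{transfer}
\mathsf T(z):=\mathsf O(z-\J)^{-1}\mathsf N=\D^{-1/2}(1-\LL_w^{-1})_{22}\D^{-1/2},
\end{equation}
where $22$ denotes the block on $\RR^{n\times k}$. If $w\notin\RR$, then $\LL_w$ is invertible and
\begin{equation}\label{nonreal}
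\|\LL_w^{-1}\|_2\le\frac{|w|}{|{\rm Im}\,w|\,(1-\beta|w|^2)} .
\end{equation}
\end{lemma}
\begin{proof}
In the equation $(z-\J)(u,h)=(b_1,b_2)$ substitute $v=-w\D^{1/2}(\X u-h)$ and divide by $z$. The result is the equivalent system
\[
\LL_w(u,v)=-w^2(b_1,w\D^{1/2}b_2),\qquad h=-w^2b_2-w\D^{1/2}v .
\]
This proves the first two claims. For $(b_1,b_2)=\mathsf Ne$, the right side of the first equation equals $-w(\LL_w-1)(0,\D^{-1/2}e)$. Solving for $v$ gives \eqref{transfer}. Finally, the imaginary part of $w^{-1}\LL_w$ is $-({\rm Im}\,w)(|w|^{-2}-\mathsf S)$, and $0\le\mathsf S\le\beta$. This gives \eqref{nonreal}.
\end{proof}

\begin{lemma}\label{rmt}
For $A\ne0$, the function $\sqrt\zeta\,\mathcal E_\zeta(A)$ is strictly increasing on $\zeta>\beta$. If $\zeta>\beta$ and $\mathcal E_\zeta$ is nondegenerate, the following hold.
\begin{enumerate}
\item[(i)] Whp $\LL_{1/\sqrt\zeta}$ is invertible and has as many negative eigenvalues as $\mathcal E_\zeta$.
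\item[(ii)] Whp $\sup_{|z|=\zeta}\|(z-\J)^{-1}\|_2\le C$.
\item[(iii)] For every $\delta>0$ there is $\epsilon>0$ such that whp $\|P_I\mathsf T(z)P_{I'}\|_2\le\delta$ for all $|z|=\zeta$ and all $|I|,|I'|\le\epsilon n$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\emph{Part (a).} By Lemma~\ref{pencil}, an eigenvalue $z=-w^{-2}$ with $|z|>\beta$ has $w\in\RR$, so $z<0$. On $0<w<\beta^{-1/2}$ the operator $w^{-1}\LL_w$ is strictly decreasing, and it is positive for small $w$. Hence, for $\zeta>\beta$, we have $\rho(\J)<\zeta$ if and only if $\LL_{1/\sqrt\zeta}>0$. Exclude the finitely many degenerate $\zeta$. By Lemma~\ref{rmt}, positivity holds whp for $\zeta>\max\{\rf,\beta\}$ and fails whp for $\beta<\zeta<\rf$. This proves (a).

\emph{Two orbits in a macroscopic ball.} Fix a nondegenerate $\zeta$, with $1<\zeta<\rf$ in case (b) and $\max\{\rf,\beta\}<\zeta<1$ in case (c). We use the Lyapunov--Perron method on the ball
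\[
\mathcal O=\{x:\|x-x^\star\|\le\epsilon_0\sqrt d\}.
\]
The Jacobian of $\Phi$ need not be close to $\J$ on this ball, because a few rows can move far. Lemma~\ref{rmt}(iii) will control those rows.

For $j\in\mathbb Z$ let $\mathsf G_j=(2\pi{\rm i})^{-1}\oint_{|z|=\zeta}z^{j-1}(z-\J)^{-1}dz$. Then $\mathsf G_1$ is the spectral projection of $\J$ for $\{|z|<\zeta\}$. We have $\mathsf G_j=\J^{j-1}\mathsf G_1$ for $j\ge1$, and $\mathsf G_j=-\J^{j-1}(1-\mathsf G_1)$ for $j\le0$. By a Neumann series, the bound in Lemma~\ref{rmt}(ii) extends to an annulus of fixed width. Moving the contour in this annulus, and using Lemma~\ref{rmt}(iii), we get
\begin{equation}\label{green}
\|\mathsf G_j\|_2\le C\zeta^je^{-c|j|},\qquad
\|P_I\mathsf O\mathsf G_j\mathsf NP_{I'}\|_2\le\zeta^j\min\{\delta,Ce^{-c|j|}\}\quad(|I|,|I'|\le\epsilon n).
\end{equation}
Fix $\delta$ so small that $\sum_j\min\{\delta,Ce^{-c|j|}\}\le1/2$. We remain free to decrease $\epsilon$.

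Let $x_t,\tilde x_t$, $t\ge0$, be two orbits that stay in $\mathcal O$, and put $\Delta_t=x_t-\tilde x_t$. Then
\[
\Delta_{t+1}=\J\Delta_t+\mathsf Ne_t,\qquad e_t=(\D-\bar\D_t)\mathsf O\Delta_t .
\]
Here the $i$th block $\bar D_{t,i}$ of $\bar\D_t$ is the average of $D(\cdot;y^{[i]})$ over the segment joining the $i$th rows of $\mathsf Ox_t$ and $\mathsf O\tilde x_t$. We have $\|D_i-\bar D_{t,i}\|_2\le1$. Since $D$ is Lipschitz in $\gamma$, also $\sum_i\|D_i-\bar D_{t,i}\|_2^2\le C\epsilon_0^2d$. So, if $\epsilon_0$ is small in terms of $\epsilon$, the set $I_t=\{i:\|D_i-\bar D_{t,i}\|_2>\epsilon\}$ has at most $\epsilon n$ elements.

Consider first $\zeta>1$. Solve the recursion forward on the range of $\mathsf G_1$ and backward on its kernel. The backward boundary term vanishes because $\Delta_t$ is bounded. This gives
\begin{equation}\label{LP}
\Delta_t=\mathsf G_{t+1}\mathsf G_1\Delta_0+\sum_{j\ge0}\mathsf G_{t-j}\mathsf Ne_j .
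\end{equation}
Let $\nu=\sup_t\zeta^{-t}\|\Delta_t\|$ and $\nu'=\sup_t\zeta^{-t}\|P_{I_t}\mathsf O\Delta_t\|$. Both are finite. The part of $e_j$ on $I_j$ has norm at most $\zeta^j\nu'$, and the rest has norm at most $C\epsilon\zeta^j\nu$. By \eqref{green} and \eqref{LP},
\[
\nu\le C\big(\|\mathsf G_1\Delta_0\|+\nu'+\epsilon\nu\big),\qquad
\nu'\le C\big(\|\mathsf G_1\Delta_0\|+\epsilon\nu\big)+\tfrac12\nu',
\]
with $C$ independent of $\epsilon$. Choosing $\epsilon$ and then $\epsilon_0$ small, we obtain
\begin{equation}\label{key}
\sup_t\zeta^{-t}\|\Delta_t\|\le C\|\mathsf G_1\Delta_0\| .
\end{equation}

\emph{Part (b).} Let $\mathcal Z$ be the set of points whose forward orbit stays in $\mathcal O$. By \eqref{key} at $t=0$, it is a Lipschitz image of a subset of the range of $\mathsf G_1$. By (a) this range is whp a proper subspace, so $\mathcal Z$ is a null set.

We conclude as in the saddle-avoidance argument of \cite{LSJR}. The map $\Phi$ is the composition of $(\om,\bm f)\mapsto(\om,f(\X\om-\bm f;\bm y))$ and $(\om,\bm f)\mapsto(\om\mathcal S+\X^\top\bm f,\bm f)$. Both have invertible Jacobians everywhere, since $D>0$ and $\mathcal S>0$. Hence $\bigcup_t\Phi^{-t}(\mathcal Z)$ is null. By \eqref{contr}, for small $c$, every orbit with $\limsup_t\|\om^{(t)}-\om^\star\|<c\sqrt d$ starts in this set.

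\emph{Part (c).} Now whp $\mathsf G_1=1$ and $\mathsf G_j=0$ for $j\le0$. So \eqref{LP} is the ordinary forward solution, and the proof of \eqref{key} applies on any finite time interval during which both orbits lie in $\mathcal O$. Take $\tilde x_t=x^\star$ and suppose $\|\Delta_0\|\le\epsilon_1\sqrt d$. If $x_0,\dots,x_T\in\mathcal O$, then $\|\Delta_T\|\le C\zeta^T\epsilon_1\sqrt d$. Since $\Phi$ is $C$-Lipschitz, this gives $x_{T+1}\in\mathcal O$ when the constant $\epsilon_1$ is small. By induction the bound holds for all $T$. By Proposition~\ref{known} and \eqref{contr}, the stationary run is whp within $\epsilon_1\sqrt d$ of $x^\star$ at some fixed time. The earlier iterates are covered by increasing $C$. \hfill$\square$

\section{Application to Multi-Class Classification}\label{sec3}
Let $p_j(\theta)=e^{\theta_j}/\sum_ie^{\theta_i}$, let labels be one-hot vectors $e_j$, and take
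\[
l(\theta;e_j)=-\ln p_j(\theta),\qquad \mathbb P(Y=e_j\,|\,G_0)=p_j(G_0\mathcal W).
\]
The Hessian of the loss is $\Lambda(\theta)=\diag p(\theta)-p(\theta)^\top p(\theta)$. Assumption~\ref{ass}(i) holds with $E$ the subspace of vectors that sum to zero. Let $\Pi$ be the orthogonal projection on $E$. Write $\pi$ and $\Lambda^\star$ for $p$ and $\Lambda$ evaluated at $m(\Gamma^\star;Y)$. Then $f(\Gamma^\star;Y)=(Y-\pi)(\mathcal V^\star)^{-1}$, and \eqref{fp} becomes
\begin{equation}\label{fps}
\begin{gathered}
\mathcal V^\star=\lambda_0\mathcal I+\alpha\EE[\Lambda^\star(\mathcal V^\star+\Lambda^\star)^{-1}\mathcal V^\star],\qquad
\lambda_0\mathcal B^\star=\alpha\EE[G_0^\top(Y-\pi)],\\
\mathcal V^\star\mathcal C^\star\mathcal V^\star=\alpha\EE[(Y-\pi)^\top(Y-\pi)].
\end{gathered}
\end{equation}

\begin{theorem}[Many classes]\label{many}
Fix $a>0$, $s\ge0$ and $\lambda_0>0$. Let $\mathcal W=s\mathcal I$ and $\alpha=aK$. For all large $K$, the system \eqref{fps} has a solution satisfying Assumption~\ref{ass}, and along these solutions \eqref{headline} holds. Hence, for all large $K$, AMP fails to converge in the sense of Theorem~\ref{main}(b) if
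\begin{equation}\label{boundary}
\lambda_0<a^{2/3}(1+as^2)^{1/3}-a,
\end{equation}
and it converges in the sense of Theorem~\ref{main}(c) if the reverse strict inequality holds.
\end{theorem}

The experiments of \cite{CLO} use $s=1$ and $K=3$. With the same $s$ and many classes, the right side of \eqref{boundary} is positive for every $a$. For example, $a=1$ and $\lambda_0=0.1$ give $\rf\to1.50\ldots$ For $s>1$ more data do not help, since the limit in \eqref{headline} tends to $s^2$ as $a\to\infty$. Even pure-noise labels ($s=0$) give failure at small $\lambda_0$ when $a<1$.

For fixed $K$ and large $\alpha$, the relevant quantity compares the Fisher information with its Kronecker-factored approximation \cite{MG}. With $\bar\Lambda=\EE\Lambda(G_0\mathcal W)$, it is
\begin{equation}\label{kappa}
\kappa(\mathcal W)=\max_{M\in\RR^{K\times K}:\ M\Pi\neq0}\ \frac{\EE|G_0M|^2_{\Lambda(G_0\mathcal W)}}{\tr(M\bar\Lambda M^\top)} .
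\end{equation}

\begin{theorem}[Few classes]\label{few}
Fix $K\ge2$, $\mathcal W$ and $\lambda_0>0$. For all large $\alpha$, the system \eqref{fps} has a solution satisfying Assumption~\ref{ass}. Along these solutions, $\ra\to0$ and $\rf\to\kappa(\mathcal W)-1$ as $\alpha\to\infty$. Moreover:
\begin{enumerate}
\item[(a)] For every $\mathcal W$, we have $\kappa(\mathcal W)=1$ if $K=2$, and $\kappa(\mathcal W)<2$ if $K=3$.
\item[(b)] Let $K\ge3$. If the columns of $\mathcal W$ are affinely independent, then $\kappa_\infty(\mathcal W)=\lim_{s\to\infty}\kappa(s\mathcal W)$ exists. Over such $\mathcal W$,
\[
\sup\kappa_\infty(\mathcal W)=K-2,
\]
and the supremum is not attained if $K\ge4$.
\end{enumerate}
\end{theorem}

Thus, at large $\alpha$, AMP converges for every teacher when $K\le3$. When $K=4$, it converges for every affinely independent teacher scaled by a large enough factor. For each $K\ge5$ there is a teacher for which it fails, at every $\lambda_0>0$ and all sufficiently large $\alpha$. By Corollary~\ref{damp}, a damping factor that stabilizes all teachers with $K\ge5$ classes must satisfy $\eta\le2/(K-2)$.

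Both proofs use a simplification of \eqref{form}. Put $Z=(G_0,G)$, and for a random row $\xi$ put $\|\xi\|_*^2=\alpha\EE|\xi|^2_{D^\star}$.

\begin{lemma}\label{simple}
Consider a sequence of models in which, for all $A$ and $B$, $\|ZA\|_*\le C\|A\|$ and $\|FB\|_*\le\epsilon\|B\|$, with $C$ fixed and $\epsilon\to0$. If
\[
\max_{\|A\|=1}\big\{\|ZA\|_*^2-\tr(A\mathcal SA^\top)\big\}\to\chi\ge0,
\]
then $\rf\to\chi$.
\end{lemma}
\begin{proof}
We have $\Theta A-FB=ZA+F(A_1-B)$, where $A_1$ consists of the last $k$ rows of $A$. Let $\|A\|=1$ and $\zeta\ge\zeta_0>0$. Comparison with $B=0$ shows that the minimizer in \eqref{form} is bounded. So the minimum equals $\zeta^{-1}\|ZA\|_*^2+O(\epsilon)$. Hence $\min_{\|A\|=1}\mathcal E_\zeta(A)\to1-\chi/\zeta$ uniformly in $\zeta\ge\zeta_0$, and $\zeta_0$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{many}}
We look for a solution with $\mathcal V^\star=v\mathcal I$ on $E$, $\mathcal B^\star=b\Pi$ and $\mathcal C^\star=\tau^2\Pi$. By permutation symmetry, the expectations in \eqref{fps} are then multiples of $\Pi$, so it suffices to match traces. With $a_K=\alpha/(K-1)\to a$, the equations are
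\begin{equation}\label{scalar}
\begin{gathered}
v=\lambda_0+a_K\EE\tr[v\Lambda^\star(v+\Lambda^\star)^{-1}],\qquad
(\lambda_0+a)b=ab+a_K\EE[G_0(Y-\pi)^\top],\\
v^2\tau^2=a_K\EE\|Y-\pi\|^2 .
\end{gathered}
\end{equation}
Extend $G$ to a standard Gaussian vector in $\RR^K$, and put $\Gamma=bG_0+\tau G$. Its entries are i.i.d.\ $\mathcal N(0,q)$ with $q=b^2+\tau^2$. By shift invariance, $\pi=p(\theta)$ with $\theta=\Gamma+(Y-\pi)/v$. We claim that
\begin{equation}\label{tilt}
\pi_{\max}:=\max_j\pi_j\to0,\qquad K\pi_1-e^{\Gamma_1-q/2}\to0
\end{equation}
in every $L^r$ with $r<\infty$, locally uniformly in $v>0$, $b$ and $\tau$.

Let $\bar\Gamma$ be the average of the entries of $\Gamma$. Since $|\theta_j-\Gamma_j|\le1/v$, Jensen's inequality gives $K\pi_j\le e^{2/v}e^{\Gamma_j-\bar\Gamma}$. So $K\pi_j$ is bounded in every $L^r$, and $\EE\pi_{\max}^2\le\sum_j\EE\pi_j^2=O(1/K)$. For every $j$ except the observed class, $|\theta_j-\Gamma_j|\le\pi_{\max}/v$. The observed class contributes at most $e^{1/v}\max_je^{\Gamma_j}=o(K)$ to $\sum_je^{\theta_j}$. By the law of large numbers, $K^{-1}\sum_je^{\theta_j}-e^{q/2}\to0$ in probability. Since $\mathbb P(Y=e_1)=1/K$, this proves \eqref{tilt}.

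By \eqref{tilt}, $\EE[G_0\pi^\top]=\EE[G_{0,1}K\pi_1]\to b$. The same argument for $p(sG_0)$ gives $\EE[G_0Y^\top]\to s$. Also $\|\Lambda^\star\|_2\le\pi_{\max}$, $\tr\Lambda^\star=1-\|\pi\|^2$ and $\|\pi\|^2\le\pi_{\max}$. So the right sides of \eqref{scalar} converge locally uniformly to the constants $\lambda_0+a$, $as$ and $a$. They are continuous in the parameters. Brouwer's theorem in the variables $(v,b,v^2\tau^2)$ gives solutions with
\[
v\to a+\lambda_0,\qquad b\to\frac{as}{a+\lambda_0},\qquad \tau^2\to\frac a{(a+\lambda_0)^2},\qquad q\to\frac{a(1+as^2)}{(a+\lambda_0)^2}.
\]
For these solutions $\mathcal S=(1-\lambda_0/v)\Pi=(a/v+o(1))\Pi$, and
\begin{equation}\label{sandwich}
\frac{\Lambda^\star}{v+\pi_{\max}}\le D^\star\le\frac{\diag\pi}{v}.
\end{equation}
Since $0\le D\otimes D\le(D^2\otimes\mathcal I+\mathcal I\otimes D^2)/2$, symmetry gives
\[
\ra\le\|\alpha\EE(D^\star)^2\|_2=a_K\EE\tr(D^\star)^2\le a_Kv^{-2}\,\EE\pi_{\max}\to0 .
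\]

We now check the hypotheses of Lemma~\ref{simple}. By symmetry $\alpha\EE[\|D^\star\|_2F^\top F]$ is a multiple of $\Pi$, so
\[
\|FB\|_*^2\le a_K\EE\big[\|D^\star\|_2\|F\|^2\big]\,\|B\|^2=o(1)\|B\|^2,
\]
where we used $\|F\|^2\le2/(v^2\tau^2)$. Next, the weight $e^{\Gamma_j-q/2}$ turns $Z$ into a Gaussian vector with identity covariance and a mean of squared length $q$. Let $A_j$ be the columns of $A$, viewed as a $2K\times K$ matrix. By \eqref{sandwich}, \eqref{tilt} and the Cauchy--Schwarz inequality,
\[
\|ZA\|_*^2\le\frac av\sum_j\EE[K\pi_j(ZA_j)^2]\le\frac av\,(1+q+o(1))\,\|A\|^2 .
\]
For the reverse bound choose $A$ so that $ZA=q^{-1/2}(\Gamma_1-\bar\Gamma)\,e_1\Pi$. This involves $G$ only through $G\Pi$, so $A$ is admissible, and $\|A\|=1-1/K$. By \eqref{sandwich} and \eqref{tilt},
\[
\|ZA\|_*^2\ge\frac aq\,\EE\Big[\frac{K\pi_1(1-\pi_1)}{v+\pi_{\max}}(\Gamma_1-\bar\Gamma)^2\Big]=\frac a{vq}\,(q+q^2)+o(1).
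\]
Lemma~\ref{simple} applies with $\chi=\lim aq/v=a^2(1+as^2)/(a+\lambda_0)^3$. \hfill$\square$

\subsection{Proof of Theorem~\ref{few}}
Substitute $\mathcal V^\star=\alpha\bar{\mathcal V}$ and $\mathcal C^\star=\alpha^{-1}\bar{\mathcal V}^{-1}\bar{\mathcal C}\bar{\mathcal V}^{-1}$ in \eqref{fps}, and divide by $\alpha$. Since $f=O(1/\alpha)$, the system converges locally uniformly to
\[
\bar{\mathcal V}=\EE\Lambda(G_0\mathcal B^\star),\qquad \EE[G_0^\top(Y-\bar\pi)]=0,\qquad \bar{\mathcal C}=\EE[(Y-\bar\pi)^\top(Y-\bar\pi)],
\]
where $\bar\pi=p(G_0\mathcal B^\star)$. This system has the solution $\mathcal B^\star=\mathcal W\Pi$, $\bar{\mathcal V}=\bar{\mathcal C}=\bar\Lambda$, and $\bar\Lambda>0$ on $E$. Its Jacobian there is block triangular. The diagonal blocks are two identities and the negative definite map $M\mapsto-\EE[G_0^\top G_0M\Lambda(G_0\mathcal W)]$. By Brouwer's theorem a nondegenerate zero persists under uniformly small continuous perturbations. So \eqref{fps} has solutions converging to this one.

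Along them $\mathcal S\to\mathcal I$, and $\alpha D^\star$ is bounded and converges to $\bar\Lambda^{-1/2}\Lambda(G_0\mathcal W)\bar\Lambda^{-1/2}$. Hence $\ra=O(1/\alpha)$. Since $\alpha\EE F^\top F=\mathcal I$, also $\|FB\|_*^2=O(1/\alpha)\|B\|^2$. Splitting $ZA=G_0A_0+GA_1$, we get
\[
\|ZA\|_*^2\to\EE|G_0A_0\bar\Lambda^{-1/2}|^2_{\Lambda(G_0\mathcal W)}+\|A_1\|^2 .
\]
Some nonzero linear form in $G_0$ is independent of $G_0\mathcal W\Pi$, so $\kappa\ge1$. Lemma~\ref{simple} now gives $\rf\to\kappa-1$.

For the remaining claims we use $|\xi|_\Lambda^2=\sum_{i<j}p_ip_j(\xi_i-\xi_j)^2$. With $M_j$ the columns of $M$ and $p=p(G_0\mathcal W)$, this gives
\begin{equation}\label{pairs}
\kappa(\mathcal W)=\max_M\frac{\sum_{i<j}\EE[p_ip_j\,(G_0(M_i-M_j))^2]}{\sum_{i<j}\EE[p_ip_j]\,\|M_i-M_j\|^2}.
\end{equation}

\emph{Part (a).} Let $h$ be a linear form in $G_0$, let $\psi\ge0$ be a bounded nonincreasing function of $|h|$, and let $u$ be a unit column vector. Decomposing $u$ along the form and orthogonally to it, Chebyshev's association inequality gives
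\begin{equation}\label{cheb}
\EE[\psi\,(G_0u)^2]\le\EE\psi .
\end{equation}
Put $\theta=G_0\mathcal W$ and $h=(\theta_1-\theta_2)/2$. For $K=2$, the weight $p_1p_2=(2\cosh h)^{-2}$ is such a function, so $\kappa=1$.

For $K=3$ we have $p_1p_2=(x+e^{h'})^{-2}$, where $x=2\cosh h\ge2$ and $h'=\theta_3-(\theta_1+\theta_2)/2$. The weight symmetrized under $G_0\mapsto-G_0$ is
\[
\bar\psi=(x+e^{h'})^{-2}+(x+e^{-h'})^{-2}=\frac{1+(x^2-2)/z^2}{(x+1/z)^2},\qquad z=x+2\cosh h'\ge x+2 .
\]
Let $\psi=(x+1/(x+2))^{-2}=(x+2)^2/(x+1)^4$, which decreases in $|h|$. Then
\[
\psi\le\bar\psi\le\frac{2(x+1)^2}{x^2(x+2)^2}<2\psi,
\]
where the last step is $(x+1)^3<x(x+2)^2$. By \eqref{cheb}, $\EE[\bar\psi(G_0u)^2]<2\EE\psi\le2\EE\bar\psi$. So $\EE[p_1p_2(G_0u)^2]<2\EE[p_1p_2]$. The other two pairs are treated alike, and \eqref{pairs} gives $\kappa<2$.

\emph{Part (b).} Let $W_j$ be the columns of $\mathcal W$. The decision boundary between classes $i$ and $j$ is the cone
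\[
\mathcal F_{ij}=\{g:\ gW_i=gW_j\ge gW_r\ \text{ for all }r\}.
\]
Let $\mu_{ij}$ be surface measure on $\mathcal F_{ij}$ times the standard Gaussian density. Write $p_ip_j=\sigma'(\theta_i-\theta_j)(p_i+p_j)^2$, where $\sigma$ is the logistic function. For $\theta=sG_0\mathcal W$, use $\theta_i-\theta_j$ as the coordinate normal to the hyperplane $\{gW_i=gW_j\}$. Fix this coordinate and let $s\to\infty$. By affine independence, $p_i+p_j$ tends to the indicator of $\mathcal F_{ij}$ at almost every point of the hyperplane. Since $\int\sigma'=1$, dominated convergence gives
\[
s\,\EE[p_ip_j\,\varphi(G_0)]\to\frac1{\|W_i-W_j\|}\int\varphi\,d\mu_{ij}
\]
for every polynomial $\varphi$. Each $\mu_{ij}$ has positive mass. So $\kappa_\infty$ exists, and it is given by \eqref{pairs} with these limiting weights.

The cone $\mathcal F_{ij}$ is the orthogonal product of the line $\{gW_1=\dots=gW_K\}$ and a cone of dimension $K-2$. Under the normalized $\mu_{ij}$ the two components are independent. The first is standard Gaussian. By polar coordinates, the squared length of the second has the law $\chi^2_{K-2}$. So the second-moment matrix of the normalized $\mu_{ij}$ consists of an eigenvalue $1$ and a positive definite block of size $K-2$ and trace $K-2$. This proves $\kappa_\infty\le K-2$, with strict inequality when $K\ge4$.

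For the lower bound, take a subspace $\mathcal U$ of dimension $K-2$ and a unit vector $u\in\mathcal U$. Choose a basis $W_3,\dots,W_K$ of $\mathcal U$ such that the simplicial cone $\{g\in\mathcal U:gW_r\le0\text{ for }r\ge3\}$ lies within angle $\delta$ of $u$. Let $W_1=-W_2$ be orthogonal to $\mathcal U$ and of length $\epsilon$. These columns are affinely independent, and $\mu_{12}$ does not depend on $\epsilon$. As $\epsilon\to0$, the pair $(1,2)$ has weight of order $1/\epsilon$, while all other pairs have bounded weight. Taking $M_1=u$ and $M_j=0$ for $j\ge2$ gives $\liminf_{\epsilon\to0}\kappa_\infty\ge(K-2)\cos^2\delta$. Finally let $\delta\to0$. \hfill$\square$

\section{Conclusion}\label{sec4}
The AT condition brings stationary AMP close to the minimizer of a convex problem, and the flip parameter decides whether it stays there. Convexity guarantees the first condition but not the second. In softmax regression the second can fail while $\ra$ is arbitrarily small, and five classes suffice. Damping by a factor below $2/(1+\rf)$ restores linear stability.

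Several cases are not covered. Theorem~\ref{main} excludes $\rf=1$. Part (b) holds for almost every initial pair, so it does not include the exact choice $\bm f^{(0)}=0$. We have not determined $\rf$ for small $K$ at moderate $\alpha$, nor whether $\kappa<2$ for all four-class teachers. We have also not treated variants of AMP that update $\mathcal V^\star$ and $\mathcal Q^\star$ from the data.

\appendices
\section{Conditioning on the Minimizer}\label{appA}
The operator $\D$ depends on $\X$ through $\om^\star$. We remove this dependence by a change of variables of Kac--Rice type; compare \cite{CFM,AMS}. Strong convexity makes the resulting change of measure bounded in $L^2$.

\begin{lemma}\label{cond}
On an extension of the probability space there is a $\sigma$-field $\mathcal G$ with the following properties. There are $\mathcal G$-measurable blocks $\hat D_i$, each a value of $D$, and $\mathcal G$-measurable matrices $\bm U\in\RR^{d\times(K+k)}$, $\bm R\in\RR^{n\times k}$ and $\bm H=\X\bm U$. Whp $\bm U$ and $\bm R$ have orthonormal columns. With $\X'=P_{\bm R}^\perp\X P_{\bm U}^\perp$:
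\begin{enumerate}
\item[(i)] $\max_i\|\hat D_i-D_i\|_2=o(1)$ and $\X=\bm H\bm U^\top+\X'+o(1)$.
\item[(ii)] Let $\tilde\X$ be an independent copy of $\X$. Given $\mathcal G$, the law of $\X'$ has a density of $L^2$ norm at most $C$ with respect to the law of $P_{\bm R}^\perp\tilde\X P_{\bm U}^\perp$.
\item[(iii)] In probability, $d^{-1}\sum_i\hat D_i\to\mathcal S$ and $\|\hat\D^{1/2}(\bm HA-\bm RB)\|^2\to\alpha\EE|\Theta A-FB|^2_{D^\star}$ for all $A,B$.
\item[(iv)] For every $\delta>0$ there is $\epsilon>0$ such that whp $\|P_I\bm H\|+\|P_I\bm R\|\le\delta$ for all $|I|\le\epsilon n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the original coordinates. Let $\mathcal L$ be the objective in \eqref{opt}. By strong convexity, $\nabla\mathcal L$ is a diffeomorphism of $\RR^{d\times k}$. Let $\bm\xi$ be an independent matrix of i.i.d.\ $\mathcal N(0,d^{-2})$ entries, with joint density $\varphi$. Define $\hat\om$ by $\nabla\mathcal L(\hat\om)=\bm\xi$. Then $\|\hat\om-\om^\star\|\le\|\bm\xi\|/\lambda_0=o(1)$. The joint law of $(\X,\bm y,\hat\om)$ is
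\begin{equation}\label{KR}
\varphi(\nabla\mathcal L(\om))\,\det\nabla^2\mathcal L(\om)\ \mathbb P(d\X,d\bm y)\,d\om .
\end{equation}
Define $\hat{\bm f}$, $\hat{\bm\gamma}$ and $\hat D_i$ from $\hat\om$ in the way that $\bm f^\star$, $\bm\gamma^\star$ and $D_i$ are defined from $\om^\star$. Put $\hat{\mathcal B}=\bm r_0^\top\hat\om/d$, $\bm\psi=\hat\om-\bm r_0\hat{\mathcal B}$ and $\hat{\mathcal C}=\bm\psi^\top\bm\psi/d$, and set
\[
\bm U=d^{-1/2}(\bm r_0,\ \bm\psi\hat{\mathcal C}^{-1/2}),\qquad \bm R=\hat{\bm f}(\hat{\bm f}^\top\hat{\bm f})^{-1/2},\qquad
\mathcal G=\sigma(\hat\om,\bm y,\X\bm U,\X^\top\hat{\bm f}).
\]
By Proposition~\ref{known} and \eqref{contr}, $\hat{\mathcal B}\to\mathcal B^\star$, and both $\hat{\mathcal C}$ and $\hat{\bm f}^\top\hat{\bm f}/d$ tend to $\mathcal C^\star>0$. So the inverses exist whp; otherwise use pseudoinverses.

We have $\sqrt d\,\bm H=(\bm g_0,\ (\hat{\bm\gamma}+\hat{\bm f}-\bm g_0\hat{\mathcal B})\hat{\mathcal C}^{-1/2})$. By the same two results, for every $\eta>0$, whp $(\hat{\bm\gamma},\sqrt d\bm H,\sqrt d\bm R)$ is within $\eta\sqrt d$ of an array whose rows, together with the labels, are i.i.d.\ copies of $(\Gamma^\star,\Theta,F,Y)$. The function $D$ is bounded and Lipschitz in $\gamma$, and $\Theta,F$ have fourth moments. The law of large numbers and the Cauchy--Schwarz inequality now give (iii). They also bound the quantity in (iv) by $C(\eta+\epsilon^{1/4})$.

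The first claim of (i) follows from $\|\X(\hat\om-\om^\star)\|=o(1)$. For the second, write $\X=\bm H\bm U^\top+P_{\bm R}\X P^\perp_{\bm U}+\X'$. Since $\X^\top\hat{\bm f}\mathcal V^\star=\lambda_0\hat\om-\bm\xi$ and $P_{\bm U}^\perp\hat\om=0$, the middle term is $o(1)$.

For (ii), fix $\om$ in \eqref{KR}. Under $\mathbb P$, the matrix $\X P_{\bm U}^\perp$ is independent of $(\X\bm U,\bm y)$, and this pair determines $\hat{\bm f}$. After further conditioning on $\X^\top\hat{\bm f}$, the matrix $\X'$ has the stated Gaussian law. The conditioning fixes $\nabla\mathcal L(\om)$, the matrix $\X-\X'$, and the block-diagonal operator $\mathsf\Lambda$ with blocks $l''(\bm x_i^\top\om;y^{[i]})$. So the required density is $e^h/\EE e^h$, where
\[
h=\ln\det(\lambda_0+\mathsf A^\top\mathsf A),\qquad \mathsf A=\mathsf\Lambda^{1/2}\X .
\]
The gradient of $h$ in $\mathsf A$ is $2\mathsf A(\lambda_0+\mathsf A^\top\mathsf A)^{-1}$, whose Frobenius norm is at most $\sqrt{dk/\lambda_0}$. The operator $\mathsf A$ is a $Cd^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt d\tilde\X$. Hence $h$ is $C$-Lipschitz. Jensen's inequality and Gaussian concentration give $\EE e^{2h}/(\EE e^h)^2\le\EE e^{2(h-\EE h)}\le e^{2C^2}$.
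\end{proof}

\section{The Bulk of the Pencil}\label{appB}
Let $\mathsf Y=\sum_jg_j\mathsf A_j$, with i.i.d.\ standard Gaussians $g_j$ and real symmetric $N\times N$ matrices $\mathsf A_j$. Put $\varsigma^2=\|\EE\mathsf Y^2\|_2$. Let $\upsilon$ be the norm of the linear map $g\mapsto\mathsf Y$ from the Euclidean to the Frobenius norm. Let $\mathsf Y_{\rm free}=\sum_j\mathsf A_j\otimes s_j$ with free standard semicircular $s_j$, and let $\EE_{\rm free}$ be the trace on the second factor. We use two results of Bandeira, Boedihardjo and van Handel \cite[Theorems~2.1 and~2.8]{BBH}.
\begin{itemize}
\item Let $\mathsf A_0$ be deterministic and symmetric. With probability at least $1-e^{-x^2}$, the spectrum of $\mathsf A_0+\mathsf Y$ lies within distance $C(\sqrt{\upsilon\varsigma}(\ln N)^{3/4}+\upsilon x)$ of the spectrum of $\mathsf A_0+\mathsf Y_{\rm free}$.
\item If ${\rm Im}\,\mathsf Z>0$, then $\|\EE(\mathsf Z-\mathsf Y)^{-1}-\EE_{\rm free}(\mathsf Z-\mathsf Y_{\rm free})^{-1}\|_2\le\upsilon^2\varsigma^2\|({\rm Im}\,\mathsf Z)^{-5}\|_2$.
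\end{itemize}

\begin{lemma}\label{bulk}
Suppose $N\le Cd$, $\varsigma^2\le\beta$ and $\upsilon\le Cd^{-1/2}$. Fix $w$ with $0<|w|^2<1/\beta$, and let $\mathsf M_w=1+w\mathsf Y+w^2\EE\mathsf Y^2$. Then whp $\|\mathsf M_w^{-1}\|_2\le C$, and whp $\mathsf M_w>0$ if $w$ is real. For every $\delta>0$ there is $c>0$ such that, for any deterministic family of at most $e^{cd}$ real unit vectors, whp
\[
|\phi^\top(\mathsf M_w^{-1}-1)\phi'|\le\delta\qquad\text{for all }\phi,\phi'\text{ in the family}.
\]
The probabilities are uniform over such $\mathsf Y$ and such families.
\end{lemma}
\begin{proof}
Realize $s_j=\ell_j+\ell_j^*$ by creation operators on Fock space, and put $\ell=\sum_j\mathsf A_j\otimes\ell_j$. Since $\ell_i^*\ell_j=\delta_{ij}$, we have $\ell^*\ell=\EE\mathsf Y^2$ and $\|w\ell\|_2\le|w|\sqrt\beta<1$. The free counterpart of $\mathsf M_w$ therefore factors as
\[
1+w\mathsf Y_{\rm free}+w^2\EE\mathsf Y^2=(1+w\ell^*)(1+w\ell).
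\]
For real $w$ it is at least $(1-|w|\sqrt\beta)^2$. The first cited result then gives $\mathsf M_w\ge c$ whp. The inverse of the free operator is $(1+w\ell)^{-1}(1+w\ell^*)^{-1}$. Its $\EE_{\rm free}$ is the identity, because $\ell^*$ annihilates the vacuum.

For nonreal $w$, the bound \eqref{nonreal} holds for $\mathsf M_w$ by the same proof. By conjugation we may take ${\rm Im}\,w>0$. The second cited result, with $\mathsf Z=-w^{-1}-w\EE\mathsf Y^2$, gives $\|\EE\mathsf M_w^{-1}-1\|_2\le C/d$. By the resolvent identity, $\phi^\top\mathsf M_w^{-1}\phi'$ is $Cd^{-1/2}$-Lipschitz in $g$. Gaussian concentration and a union bound prove the last claim. For real $w$, apply this at $w+{\rm i}\eta$ with $\eta$ small and fixed. On the event $\mathsf M_w\ge c$, $\|\mathsf Y\|_2\le C$, which holds whp, the two inverses differ by $O(\eta)$.
\end{proof}

\section{Proof of Lemma~\ref{rmt}}\label{appC}
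We condition on $\mathcal G$. By Lemma~\ref{cond}(ii) and the Cauchy--Schwarz inequality, an event whose probability tends to zero under the Gaussian law of $\X'$ also has vanishing probability under the true law. So we treat $\X'$ as Gaussian.

Let $\mathsf Y$ and $\mathsf X_0$ be defined like $\mathsf X$, with $\hat\D$ in place of $\D$, and with $\X'$ and $\bm H\bm U^\top$ respectively in place of $\X$. Then $\upsilon^2\le2k/d$. The matrix $\EE\mathsf Y^2$ is block diagonal, with blocks
\[
u\mapsto P_{\bm U}^\perp u\,\frac1d\sum_i(P_{\bm R}^\perp)_{ii}\hat D_i
\qquad\text{and}\qquad
\frac{d-K-k}d\,\hat\D^{1/2}P_{\bm R}^\perp\hat\D^{1/2}.
\]
Since $\tr P_{\bm R}=k$, Lemma~\ref{cond} shows that Lemma~\ref{bulk} applies whp, and that
\begin{equation}\label{split}
\LL_w=\mathsf M_w+\mathsf F_w+o(1),\qquad
\mathsf F_w=w\mathsf X_0+w^2\diag\big(P_{\bm U}\mathcal S,\ \hat\D^{1/2}P_{\bm R}\hat\D^{1/2}\big).
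\end{equation}
The $\mathcal G$-measurable operator $\mathsf F_w$ has bounded rank. Explicitly, $\mathsf F_w=\mathsf V\mathsf K_w\mathsf V^\top$ with
\[
\mathsf V(A,A',B)=\big(\bm UA,\ \hat\D^{1/2}(\bm HA'+\bm RB)\big),\qquad
\mathsf K_w(A,A',B)=(w^2A\mathcal S+wA',\ wA,\ w^2B).
\]
Both operators have bounded norm whp.

\subsection{Monotonicity and parts (i) and (ii)}
Let $w=\zeta^{-1/2}$. The operator $1+\mathsf F_w$ is the identity on $\{(u,0):P_{\bm U}u=0\}$, and its $22$ block is at least the identity. Eliminate that block, using the ridge-regression identity
\[
\langle h,(1+\mathsf A\mathsf A^\top)^{-1}h\rangle=\min_B\{\|B\|^2+\|h-\mathsf AB\|^2\}.
\]
The Schur complement on $u=\bm UA$ is the form
\[
\|A\|^2+w^2\tr(A\mathcal SA^\top)-\min_B\big\{\|B\|^2+w^2\|\hat\D^{1/2}(\bm HA-\bm RB)\|^2\big\}.
\]
By Lemma~\ref{cond}(iii) it converges to $\mathcal E_\zeta(A)$.

The derivative of $w^{-1}(1+\mathsf F_w)$ in $w$ is at most $-(w^{-2}-\beta)$. A Schur complement is a minimum over the eliminated variables, so it inherits the integrated form of this bound. In the limit, $w^{-1}\mathcal E_{w^{-2}}(A)$ decreases by at least $\|A\|^2\int(w^{-2}-\beta)\,dw$ over any subinterval of $(0,\beta^{-1/2})$. This is the stated monotonicity.

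Now let $\mathcal E_\zeta$ be nondegenerate. Then whp $1+\mathsf F_w$ has a bounded inverse and as many negative eigenvalues as $\mathcal E_\zeta$. The nonzero eigenvalues of $\mathsf M_w^{-1/2}\mathsf F_w\mathsf M_w^{-1/2}$ are those of
\[
\mathsf K_w\mathsf V^\top\mathsf M_w^{-1}\mathsf V=\mathsf K_w\mathsf V^\top\mathsf V+o(1),
\]
where we used Lemma~\ref{bulk}. These matrices have fixed size and bounded norm. So the spectra of $\mathsf M_w^{-1/2}(\mathsf M_w+\mathsf F_w)\mathsf M_w^{-1/2}$ and $1+\mathsf F_w$ agree up to $o(1)$, with multiplicities. By \eqref{split} and Sylvester's law of inertia, (i) holds and $\|\LL_w^{-1}\|_2\le C$ whp.

The same bound holds at $-w$, since $\LL_{-w}$ is conjugate to $\LL_w$ by $\diag(1,-1)$. A Neumann series extends it to fixed complex neighborhoods of $\pm\zeta^{-1/2}$. On the rest of the circle $|w|=\zeta^{-1/2}$ we have \eqref{nonreal}. Lemma~\ref{pencil} now gives (ii).

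\subsection{Part (iii)}
By (ii), $\mathsf T$ is $C$-Lipschitz on the circle, so it suffices to treat finitely many $z$. Fix one, $z=-w^{-2}$, and let $\delta'>0$. By \eqref{split} and the resolvent identity,
\begin{equation}\label{res}
\LL_w^{-1}-1=(\mathsf M_w^{-1}-1)-\mathsf M_w^{-1}\mathsf V\mathsf K_w\mathsf V^\top\LL_w^{-1}+o(1).
\end{equation}
For each set $I$ of $\lfloor\epsilon n\rfloor$ rows, take a $1/4$-net of the unit vectors of $\RR^{n\times k}$ supported on $I$. Together these nets have at most $\binom n{\lfloor\epsilon n\rfloor}9^{k\epsilon n}$ elements. For any given $c>0$ this is less than $e^{cd}/2$ when $\epsilon$ is small. Apply Lemma~\ref{bulk} to the nets and the normalized columns of $\mathsf V$, and use Lemma~\ref{cond}(iv). Whp, for all $|I|,|I'|\le\epsilon n$,
\[
\|P_I(\mathsf M_w^{-1}-1)P_{I'}\|_2\le C\delta',\qquad
\|P_I\mathsf M_w^{-1}\mathsf V\|_2\le\|P_I\mathsf V\|_2+C\delta'\le C\delta' ,
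\]
where $P_I$ vanishes on $\RR^{d\times k}$. By \eqref{res},
\begin{equation}\label{sparse}
\|P_I(\LL_w^{-1}-1)P_{I'}\|_2\le C\delta' .
\end{equation}

The factors $\D^{-1/2}$ in \eqref{transfer} may be large, so we regularize. For a small fixed $\eta>0$, replace $\D,\hat\D,\mathcal S$ by $\D+\eta$, $\hat\D+\eta$, $\mathcal S+\alpha\eta$ in all the operators above. The bounds by $\beta$ persist, as does the relation $d^{-1}\sum_i\hat D_i\to\mathcal S$. So \eqref{split} still holds. The operator $\LL_w$ changes by $O(\sqrt\eta)$, so its inverse stays bounded. Hence \eqref{sparse} holds for the modified pencil.

The operator $\J$ changes by $O(\eta)$, and by (ii) so does $\mathsf T(z)$. The identity \eqref{transfer} is algebraic, so it holds for the modified operators. Since $(\D+\eta)^{-1/2}$ commutes with $P_I$, we obtain for the original $\mathsf T$
\[
\|P_I\mathsf T(z)P_{I'}\|_2\le C\eta+C\delta'/\eta .
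\]
Choose first $\eta$, then $\delta'$, and then $\epsilon$ small. This completes the proof. \hfill$\square$

\end{document}
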